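# The Exact Exponent of Bounded-Memory Estimation for Hidden Markov Parity Plants under Randomized Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long a recursive estimator with finitely many bits of memory needs to identify a controlled hidden Markov model when every input must have probability at least $\eta$. We treat *parity plants*, which have $d$ unknown bits and a sensor of bias $\epsilon$, with $\log(1/\epsilon)=o(d)$. Each plant has a min-max control value $p^*$, which we assume is at least $2^{-O(d)}$. For every memory size between a constant multiple of $d$ and $o(d^2/\epsilon^2)$, the optimal number of plant cycles, over all feedback policies, is $2^{o(d)}/p^*$. In one example every fixed $\eta>0$ turns polynomial time into exponential time, both for estimation and for model-free risk-sensitive control. In another, polynomial time is possible exactly when the fixed fraction of inputs forced to be random is at most one half.

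## 1 Introduction

Frankpitt and Baras [1] propose a combined estimator and risk-sensitive controller for an unknown hidden Markov model. The estimator is recursive and keeps a finite buffer, and the controller gives every input positive probability. Their convergence theorem has no bound on the time needed to find the model. They remark that performance deteriorates as the number of parameters grows, and suggest avoiding the model estimate altogether. This paper shows that randomization and bounded memory together can force exponential time on plants where neither does so alone. For a class of plants with parity structure we compute the exponent exactly.

Parities were embedded in probabilistic automata by Kearns *et al.* [4], and in hidden Markov models by Mossel and Roch [5]. Raz [8] proved that learning a $d$-bit parity takes $\Omega(d^2)$ bits or $2^{\Omega(d)}$ examples. For labels of bias $\epsilon$, Garg *et al.* [2] obtained $\Omega(d^2/\epsilon)$ bits and conjectured $\Omega(d^2/\epsilon^2)$. The conjecture was recently proved in [11] and [13], the latter allowing $2^{\lambda d}$ examples for any $\lambda<1/2$. The sample exponent for memory a small multiple of $d^2$ is treated in [12].

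These results concern independent, uniformly distributed examples. Here the estimator steers its own examples by feedback, the available distributions are arbitrary, and the exponent is exact. Even for uniform examples, our bound extends the range $\lambda<1/2$ of [13] to the optimal $\lambda<1$ when $\log(1/\epsilon)=o(d)$. We claim no priority for the order $d^2/\epsilon^2$ itself.

From Raz [9] and Garg, Raz and Tal [3] we take the ideas of truncating the likelihood of a memory state and counting the examples that correlate with it. Our random thinning is a form of Maurey's method [6], and the splitting in Lemma 1 is modeled on Pisier's description of Sidon sets [7]. The constraint on the inputs is that of a Santha–Vazirani source [10].

Section 2 defines the control problem that determines the exponent, and Section 3 gives estimators that attain it. Section 4 proves the lower bounds, and Section 5 lists what remains open. We first describe the plants.

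A *parity plant* has state $x_k=(s_k,w_k)$, input $u_k$ in a set $U$ of size $P$, and unknown parameter $\theta\in\mathbb F_2^d$. The *carrier* $s_k$ is a finite controlled Markov chain with known transition probabilities, started in a state $\mathsf o$. Whatever the inputs, it returns to $\mathsf o$ in a bounded number of steps, passing exactly once through a second state $\mathsf r$. Each excursion is a *cycle*. The sign $w_k\in\{\pm1\}$ is drawn afresh from a fair coin at each visit to $\mathsf o$, and otherwise evolves by

$$w_{k+1}=w_k(-1)^{\alpha(s_k,u_k)\cdot\theta},$$

where the vectors $\alpha(s,u)\in\mathbb F_2^d$ are known. The output $y_k$ always shows $s_k$. At $\mathsf o$ it also shows $w_k$. At $\mathsf r$ it shows $w_k$ reversed with probability $(1-\epsilon)/2$, where $0<\epsilon\le1$.

The *feature* $a$ of a cycle is the sum of the $\alpha(s_k,u_k)$ over the steps leading from $\mathsf o$ to $\mathsf r$. The *report* $b$ is the product of the two displayed signs. The observations depend on $\theta$ only through

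$$\mathbf P^\theta(b\mid a)=\tfrac12\left(1+\epsilon b(-1)^{a\cdot\theta}\right).\tag{1}$$

## 2 Controller Architecture

As in [1], let $\mathcal M_\eta$, $0\le\eta\le1/P$, be the set of distributions on $U$ that give each input mass at least $\eta$. Let $\mathcal D$ be the set of laws of the feature under feedback policies with values in $\mathcal M_\eta$. With $H$ ranging over the proper subspaces of $\mathbb F_2^d$, define

$$p^*=\min_H\ \max_{\nu\in\mathcal D}\ \max_{a\notin H}\ \nu(a+H),\qquad 
\bar p=\min_H\ \max_{\nu\in\mathcal D}\ \nu(\mathbb F_2^d\setminus H).\tag{2}$$

Maximizing the probability of a given set of features is a finite-horizon control problem. By dynamic programming it has an optimal policy that depends only on the carrier state and the partial sum of the $\alpha(s_k,u_k)$. Such a policy needs $d$ bits of memory.

In our two examples the carrier runs deterministically through $\mathsf o=1,2,\dots,\ell,\mathsf r$. It then returns to $\mathsf o$ directly or through one waiting state, with equal probabilities, and $\alpha=0$ on the way back. The plant has $N=2\ell+4$ states, and each state transition matrix $A_u$ is primitive. Write $e_i$ for the unit vectors of $\mathbb F_2^d$, with $d\ge2$.

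- The *line plant* has $\ell=d$, $U=\{0,1\}$ and $\alpha(i,u)=ue_i$.
- The *cube plant* has $\ell=2d^3+1$, $U=\{1,\dots,d\}$ and $\alpha(i,u)=e_u$. We write $\eta=q/d$, so that a fraction $q$ of the inputs is forced to be uniform.

**Theorem 1.** *For the line plant, $p^*=(1-\eta)^d$. For the cube plant, $p^*\ge1/(4d+4)$ if $0<q\le1/2$. For fixed $1/2<q\le1$, it has $p^*=2^{-\kappa(q)d+o(d)}$, where*

$$\kappa(q)=\frac{1+q\log_2q+(1-q)\log_2(1-q)}{q}>0.$$

*Proof.* Every proper subspace omits some $e_i$, and $H=\{0\}$ is allowed in (2). Hence, if the largest attainable probability of a single feature is attained at every $e_i$, it equals $p^*$. For the line plant this probability is $(1-\eta)^d$.

For the cube plant, follow the Hamming distance from the partial sum to a target feature. From distance $j$ it increases with probability at least $\lambda_j$, where $\lambda_0=1$ and $\lambda_j=q(1-j/d)$ for $j\ge1$. Otherwise it decreases. Putting all the free probability on a wrong coordinate gives equality. Call the resulting birth and death chain *greedy*.

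Since $\ell$ is odd, only targets of odd weight occur. For such a target, the distance under any policy can be coupled to stay at or above the greedy chain started at $1$: their difference is even, so they cannot cross without meeting. Thus $p^*$ is the probability that the greedy chain goes from $1$ to $0$ in $\ell$ steps. This is also its return probability at $0$ in $\ell+1$ steps.

Let $\pi$ be its stationary law, and let $j^*$ be the least $j$ with $\lambda_j\le1/2$. The ratio $\pi(j+1)/\pi(j)=\lambda_j/(1-\lambda_{j+1})$ is at least $1$ for $j\le j^*-2$, at least $1/2$ for $j=j^*-1$, and at most $1$ afterwards. So $\pi(j^*)\ge1/(2d+2)$. Put

$$W=\frac{\pi(j^*)}{\pi(0)}=\frac1{1-\lambda_{j^*}}\prod_{j=1}^{j^*-1}\frac{\lambda_j}{1-\lambda_j}.$$

For a reversible chain, a return probability at an even time is at least the stationary probability. Therefore $p^*\ge1/((2d+2)W)$. If $q\le1/2$, then $j^*=1$ and $W\le2$, which gives the stated bound.

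Below $j^*$ the chain moves up with probability at least $1/2$, so from any lower state it reaches $j^*$ in mean time at most $d^2$. It therefore misses $j^*$ for $2d^3$ steps with probability at most $2^{-d}$. Started at $j^*$, it is at $0$ at any given time with probability at most $1/W$, by stationarity. Thus $p^*\le2^{-d}+1/W$. For $q>1/2$, a Riemann sum gives

$$\log_2W=\frac dq\int_{1/2}^q\log_2\frac y{1-y}\,dy+o(d)=\kappa(q)d+o(d).$$

Since $\kappa(q)\le1$, the result follows. ∎

## 3 Estimator Architecture

An *$S$-bit scheme* has a memory with at most $2^S$ values. At step $k$ it draws $u_k$ from a distribution in $\mathcal M_\eta$ determined by the memory and $y_k$. It then replaces the memory by a possibly random function of the old memory, $y_k$ and $u_k$. The rules may depend on the cycle number and on all the known data, and their computational cost is unrestricted. The estimate is a function of the final memory.

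Let $T(S)$ be the least number of cycles after which some $S$-bit scheme returns $\theta$ with probability at least $2/3$, for every $\theta$.

The algorithm of [1], for a plant with $M$ outputs, stores $O(PN^2+NM)$ numbers, a step counter and a buffer of input-output pairs. Every finite-precision implementation of it with policies in $\mathcal M_\eta$ is a scheme in this sense.

**Theorem 2.** *Let $d\ge2$ and $p^*>0$.*

*(a) With $O(d+\log(1/(\epsilon p^*)))$ bits, $O(d\log d/(\epsilon^2p^*))$ cycles suffice.*

*(b) With $O(d^2\log d/\epsilon^2)$ bits, $O(d\log d/(\epsilon^2\bar p))$ cycles suffice. For every $S$, $T(S)\ge1/(6\bar p)$.*

*(c) For the line and cube plants, with any $\eta$, $O(d^2/\epsilon^2)$ bits and $O(d/\epsilon^2)$ cycles suffice.*

*Proof.* Put $\tau=\sqrt{1-\epsilon^2}\le1-\epsilon^2/2$.

(a) Set $H_0=\{0\}$. Given $H_{i-1}$, choose a policy and a vector $\beta_i\notin H_{i-1}$ with $\nu(\beta_i+H_{i-1})\ge p^*$. Let $H_i$ be spanned by $H_{i-1}$ and $\beta_i$. These choices are made in advance.

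Stage $i$ runs the $i$th policy for $T_1=\lceil2\ln(4d)/(\epsilon^2p^*)\rceil$ cycles. Whenever $a\in\beta_i+H_{i-1}$, the earlier stages supply $(a-\beta_i)\cdot\theta$, and the scheme adds $b(-1)^{(a-\beta_i)\cdot\theta}$ to a counter. The sign of the counter estimates $(-1)^{\beta_i\cdot\theta}$. If the earlier stages are correct, Chernoff's bound gives error probability at most $(1-p^*(1-\tau))^{T_1}\le1/(4d)$. The scheme stores only the bits found so far, a partial sum and the counter.

(b) Collect a basis of features with their reports as follows. If $H$ is the span of the features collected so far, maximize the probability of $a\notin H$, and store $(a,b)$ when this happens. Repeat until there are $r=\lceil2\ln(10d)/\epsilon^2\rceil$ bases. By Markov's inequality, this takes at most $6rd/\bar p$ cycles with probability at least $5/6$.

The selection does not depend on the reports. Let $n_i(\theta')$ count the vectors of the $i$th basis on which $\theta'$ and $\theta$ disagree. By the Bhattacharyya bound and Hölder's inequality, maximum likelihood errs with probability at most

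$$\sum_{\theta'\ne\theta}\prod_{i=1}^r\tau^{n_i(\theta')}\le(1+\tau^r)^d-1\le e^{1/10}-1<1/6.$$

For the lower bound, let $H$ attain $\bar p$. Two parameters in $H^\perp$ are indistinguishable until a feature falls outside $H$. Their average success probability is thus at most $1/2+T\bar p$.

(c) Use uniform inputs and store every pair $(a,b)$. For $\theta'\ne0$ of weight $|\theta'|$, the event $a\cdot\theta'=1$ has probability $1/2$ for the line plant. For the cube plant it has probability $\frac12(1-(1-2|\theta'|/d)^\ell)\ge1/4$. After $T=\lceil16d/\epsilon^2\rceil$ cycles, maximum likelihood errs with probability at most $2^d(1-\epsilon^2/8)^T\le2^{-d}$. ∎

## 4 Time to Convergence of Estimates

The scheme of Theorem 2(a) discards every cycle that misses its current target. The main theorem says that no scheme with $o(d^2/\epsilon^2)$ bits has a better exponent.

**Theorem 3.** *Consider a sequence of parity plants and values of $\eta$ with $d\to\infty$, $\log(1/\epsilon)=o(d)$ and $\log(1/p^*)=O(d)$. If $S=o(d^2/\epsilon^2)$, then $T(S)\ge2^{-o(d)}/p^*$. Hence there is a constant $C$, depending on the sequence, such that*

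$$\log_2T(S)=\log_2(1/p^*)+o(d)\qquad\text{whenever}\quad Cd\le S=o(d^2/\epsilon^2).$$

For $1/\epsilon$ polynomial in $d$ and fixed $\eta$ or $q$, Theorems 1–3 give the following numbers of cycles. Here $C$ is a sufficiently large constant.

| Plant | $Cd\le S=o(d^2/\epsilon^2)$ | $S\ge Cd^2/\epsilon^2$ |
|---|---|---|
| line, $\eta=0$ | polynomial | $O(d/\epsilon^2)$ |
| line, $0<\eta\le1/2$ | $(1-\eta)^{-d+o(d)}$ | $O(d/\epsilon^2)$ |
| cube, $0<q\le1/2$ | polynomial | $O(d/\epsilon^2)$ |
| cube, $1/2<q\le1$ | $2^{\kappa(q)d+o(d)}$ | $O(d/\epsilon^2)$ |

Taking $1/\epsilon$ to be a large power of $d$ makes the exponential bounds apply to any prescribed polynomial memory.

The obstruction also applies to schemes that never form an estimate. On the line plant, take the risk-sensitive cost of [1] with any risk parameter $\gamma>0$, over the first $d$ steps of cycle $T+1$. Let the running cost be zero and the final cost be $\mathbf 1\{w=-1\}$. Then

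$$\mathcal J^\gamma=1+(e^{1/\gamma}-1)\,\mathbf P^\theta(w=-1\text{ at }\mathsf r).$$

**Theorem 4.** *Fix $0<\eta<1/2$ and $\lambda<1$, and let $\log(1/\epsilon)=o(d)$. For a known $\theta\ne0$, the optimal cost on the line plant is $1+(e^{1/\gamma}-1)\eta$. For any scheme with $o(d^2/\epsilon^2)$ bits and any $T\le(1-\eta)^{-\lambda d}$, the cost averaged over $\theta$ is at least $1+(e^{1/\gamma}-1)(1/2-o(1))$.*

Both theorems follow from a statement about an abstract process. Let $\Theta$ be a finite set, and let $\langle\cdot\rangle$ denote the average over $\theta\in\Theta$. Let $\mathcal A$ be a set of labels containing a *null* label $0$. Put $\chi_0\equiv0$, and let the functions $\chi_a:\Theta\to\{\pm1\}$, $a\ne0$, be orthonormal.

The memory $v_t$ takes at most $2^S$ values, and the law of $v_0$ does not depend on $\theta$. Round $t$ has three parts:

1. A label $a_t$ is drawn from a law that depends only on $t$ and $v_{t-1}$, and that gives each non-null label probability at most $p$.
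2. A sign $b_t$ is drawn with mean $\epsilon\chi_{a_t}(\theta)$.
3. The memory $v_t$ is drawn from a law that depends only on $(t,v_{t-1},a_t,b_t)$.

Following [1], we use a reference measure $\mathbf P^\dagger$ under which the $b_t$ are fair.

**Proposition.** *Fix an integer $h\ge4$. Let $n$ be sufficiently large in terms of $h$, and put $L=\lceil2^{n/h}\rceil$ and $c=10^{-6}h^{-8}$. Suppose that*

$$|\mathcal A|\le2^n,\qquad p\ge2^{-n},\qquad 2^{-n/(8h)}\le\epsilon\le1,\qquad S\le cn^2/\epsilon^2.$$

*Then for every $T\ge1$ there is a function $0\le f(v,\theta)\le L$ such that, whenever $|F|\le1$,*

$$\langle\mathbf E^\theta F(v_T,\theta)\rangle\le\mathbf E^\dagger\langle f(v_T,\cdot)F(v_T,\cdot)\rangle+TpL^{13}.\tag{3}$$

The proof uses the constants

$$D=2^{n/h^2},\qquad r=\lceil cn/\epsilon^2\rceil,\qquad m=5hr,\qquad\rho=1/(30h).$$

We have $S\le nr$ and $D^h\le L$. For large $n$ we also have $r\epsilon^2\le2cn$ and $r\le nL^{1/4}$, and therefore

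$$7nrm\le L,\qquad rD\le L,\qquad(\epsilon/\rho)\,4h\sqrt{nr}\le\ln(D/4),\tag{4}$$

$$\epsilon\le\rho\ \text{ if }r\ge n,\qquad(1+\epsilon)^m\le D/4\ \text{ if }r<n.\tag{5}$$

The last inequality follows from (4), since $m\epsilon\le5h\epsilon\sqrt{nr}$ when $r<n$.

Write $z_j=b_j\chi_{a_j}$, and let $\mathcal F_j$ be the history through round $j$. If $G$ is a function on $\Theta$ determined by $\mathcal F_{j-1}$, Bessel's inequality gives

$$\mathbf E^\dagger\left[\langle G\chi_{a_j}\rangle^2\mid\mathcal F_{j-1}\right]\le p\langle G^2\rangle.\tag{6}$$

The first task is to show that any $r$ rounds, even when selected with hindsight, have a sum with the tails of a random walk.

**Lemma 1.** *Let $I$ be a set of at most $R$ rounds, where $1\le R\le2^n$, and put $\delta=RpL^7$. Outside an event of $\mathbf P^\dagger$-probability at most $2^{1-n}$, every $J\subset I$ with $|J|\le r$ satisfies*

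$$\Big\langle\mathbf 1\Big\{\sum_{j\in J}z_j>4h\sqrt{nr}\Big\}\Big\rangle\le L\delta.$$

*Proof.* Fix $J$ and scan it in increasing order. Let $Z$ be the sum of the $z_j$ accepted so far, and put $\pi(l)=\langle\mathbf 1\{Z=l\}\rangle$. Accept the next index $j$ if

$$|\langle\chi_{a_j}\mathbf 1\{Z=l\}\rangle|\le(\pi(l)+\delta)/r\quad\text{for all }l.$$

At that point $Z$ takes at most $r$ values. By (6) and Chebyshev's inequality, the conditional probability of rejection is at most $pr^3/\delta\le1/(RL^4)$. Since $R\le L^h$, the probability that some $J$ of size $i$ has at most $i/h$ accepted indices is at most

$$R^i2^i(RL^4)^{-(1-1/h)i}\le(2L\cdot L^{-3})^i\le L^{-i}.$$

The sum over $i\ge h$ is at most $2^{1-n}$. Exclude this event.

Now remove the accepted indices of $J$, scan the rest afresh, and repeat. This splits $J$ into at most $r$ accepted sets $J_0,J_1,\dots$, with $|J_i|\le r(1-1/h)^i$, and a remainder of fewer than $h$ indices.

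Accepting a null label leaves $\pi$ unchanged. Accepting any other label changes it to a law $\pi'$ with

$$\pi'(l)+\delta\le\left(1+\frac1r\right)\frac{(\pi(l-1)+\delta)+(\pi(l+1)+\delta)}2.$$

So the law of the sum over $J_i$ is pointwise at most $e(\pi_0+\delta)$, where $\pi_0$ is the law of a simple random walk of at most $|J_i|$ steps. By Hoeffding's inequality, this sum exceeds $\sqrt{2n|J_i|}$ on a fraction at most $e(e^{-n}+r\delta)\le6r\delta$ of $\Theta$.

Outside a fraction $6r^2\delta\le L\delta$, the sum over $J$ is therefore at most

$$h+\sqrt{2nr}\sum_{i\ge0}(1-1/h)^{i/2}\le h+2h\sqrt{2nr}\le4h\sqrt{nr}.\qquad∎$$

The second task is to bound the growth of a likelihood ratio over a window of rounds. Given a function $f_{j-1}$ of $(v_{j-1},\theta)$, write

$$\tilde f_j=\mathbf E^\dagger[f_{j-1}(1+\epsilon z_j)\mid v_j].\tag{7}$$

**Lemma 2.** *Let $t_0<t\le t_0+R$ and $\Lambda\ge1$. Suppose that $f_{t_0}\le\Lambda$, that $0\le f_j\le L$ for $t_0\le j<t$, and that $f_j\le\tilde f_j$ for $t_0<j<t$. Then*

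$$Q:=\mathbf E^\dagger\langle\tilde f_t\mathbf 1\{\tilde f_t>D\Lambda\}\rangle\le RpL^{11}.$$

*Proof.* Since $Q\le2L$, we may assume $Rp\le1$, so that $R\le2^n$. Put $I=\{t_0+1,\dots,t\}$ and $\delta=RpL^7$. For each memory value $v$, let $\Gamma_v$ be the indicator of $\{\theta:\tilde f_t(v,\theta)>D\Lambda\}$, and put $\sigma_v=\langle\Gamma_v\rangle+\delta$. Then

$$\mathbf E^\dagger\langle\Gamma_{v_t}\rangle\le Q/(D\Lambda).\tag{8}$$

*Step 1: a finite family of test functions.* A *script* consists of a memory value $v$ and at most $r$ triples $(j,a,b)$ with distinct $j\in I$. If $r<n$ we allow no triples. A script defines deterministic functions on $\Theta$ by $g_t=\Gamma_v$ and

$$g_{j-1}=\begin{cases}\min\{D/4,\ g_j(1+\epsilon b\chi_a/\rho)\}&\text{if }(j,a,b)\text{ is in the script},\\ g_j&\text{otherwise}.\end{cases}$$

By (5), $0\le g_j\le(D/4)\Gamma_v$. There are at most $2^S(1+2^{2n+1})^r\le2^{4nr}$ scripts.

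For a fixed script put $X_j=L\langle f_{j-1}g_j\chi_{a_j}\rangle/\sigma_v$, and call round $j$ *marked* if $|X_j|>1$. By (6),

$$\mathbf E^\dagger[X_j^2\mid\mathcal F_{j-1}]\le pL^6/\sigma_v\le1/(RL).$$

The probability of $m$ or more marked rounds is thus at most $R^m(RL)^{-m}\le2^{-5nr}$.

The sign $b_j$ is fair given $\mathcal F_{j-1}$ and $a_j$, and $\cosh x\le1+x^2$ for $|x|\le1$. Hence, for each interval $I'\subset I$, the exponential of the left side of

$$\sum_{j\in I'\text{ unmarked}}b_jX_j\le7nr\tag{9}$$

has mean at most $e^{1/L}\le2$. So (9) fails with probability at most $2e^{-7nr}$.

There are at most $2^{2n}$ intervals. By a union bound, outside an event of probability at most $2^{1-n}$, every script has fewer than $m$ marked rounds and satisfies (9) on every interval.

*Step 2: a backward recursion.* We construct a random script with memory value $v_t$, together with functions $\psi_j$.

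If $r<n$, the script has no triples. Put $\psi_j=\min\{D/4,(1+\epsilon)^{M_j}\}\Gamma_{v_t}$, where $M_j$ is the number of marked rounds after $j$. Put $\zeta_j=1$.

If $r\ge n$, take Bernoulli variables $\xi_j$ of mean $\rho$, independent of each other and of the process. Examine $j=t,t-1,\dots,t_0+1$ in turn. Add $(j,a_j,b_j)$ to the script if $j$ is marked, $\xi_j=1$, and the script has fewer than $r$ triples. This is well defined, because $g_j$ involves only triples with times after $j$. Put $\psi_j=g_j$. Put $\zeta_j=\xi_j/\rho$ if $j$ is marked, and $\zeta_j=1$ otherwise.

In both cases $\psi_t=\Gamma_{v_t}$ and $0\le\psi_j\le(D/4)\Gamma_{v_t}$. Moreover, $\psi_j$ is determined by $v_j$ and by the rounds and coins after $j$. The Markov property at $v_j$, followed by averaging over $\xi_j$, gives

$$\mathbf E^\dagger\langle\tilde f_j\psi_j\rangle=\mathbf E^\dagger\langle f_{j-1}(1+\epsilon z_j)\psi_j\rangle=\mathbf E^\dagger\langle f_{j-1}(1+\epsilon\zeta_jz_j)\psi_j\rangle.$$

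Define

$$Y_j=\left\langle f_{j-1}\left[(1+\epsilon\zeta_jz_j)\psi_j-\psi_{j-1}\right]\right\rangle.$$

Since $\epsilon\zeta_j\le1$, we always have $Y_j\le L^2$. Telescoping with $f_j\le\tilde f_j$, and then using (8), we obtain

$$Q\le\mathbf E^\dagger\langle f_{t_0}\psi_{t_0}\rangle+\mathbf E^\dagger\sum_{j\in I}Y_j\le\frac Q4+\mathbf E^\dagger\sum_{j\in I}Y_j.\tag{10}$$

*Step 3: the remainders.* Exclude the exceptional events of Lemma 1 and Step 1. If $r\ge n$, also exclude the event that $\xi_j=1$ at $r$ or more of the first $m$ marked rounds examined. Each mark is decided before its coin is examined, so this event has probability at most

$$\binom mr\rho^r\le(5eh\rho)^r\le2^{-n}.$$

The excluded events have total probability at most $5\cdot2^{-n}$. They contribute at most $5\cdot2^{-n}RL^2\le\delta$ to (10). On their complement there are fewer than $m$ marked rounds, and the limit on the number of triples is never reached.

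The unmarked rounds form at most $m$ intervals. On each of them $\psi_{j-1}=\psi_j=\omega g_j$ for a constant $1\le\omega\le D/4$, so $Y_j=\epsilon\omega b_jX_j\sigma_{v_t}/L$. By (9) and (4), these rounds contribute at most $D\sigma_{v_t}/4$ in total.

Now let $j$ be marked. If $r<n$, then (5) gives $\psi_{j-1}=(1+\epsilon)\psi_j$, so $Y_j\le0$. If $r\ge n$ and $\xi_j=0$, then $Y_j=0$.

In the remaining case the bracket in $Y_j$ is at most $D/4$, and it vanishes except where the cap $D/4$ is exceeded. Let $J$ be the set of times in the script that are at least $j$. Then

$$\psi_j(1+\epsilon z_j/\rho)\le\exp\Big(\frac\epsilon\rho\sum_{i\in J}z_i\Big).$$

By (4) and Lemma 1, the cap is exceeded on a fraction at most $L\delta$ of $\Theta$. There are at most $r$ such rounds, so they contribute at most $rDL^2\delta\le L^3\delta$.

Substituting in (10) and using (8) again,

$$Q\le\frac Q4+\frac Q4+\frac{D\delta}4+L^3\delta+\delta.$$

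Hence $Q\le4L^3\delta\le RpL^{11}$. ∎

Applying Lemma 2 with a window of length $T$ at every round would give a total loss proportional to $T^2p$, and so only half of the exponent. We instead truncate at $h$ time scales, so that long windows are used rarely.

*Proof of the Proposition.* If $Tp\ge1$, take $f=0$. Otherwise $T<2^n\le L^h$. For $1\le t\le T$, let $i(t)\le h-1$ be the largest $i$ such that $L^i$ divides $t$, and put $i(0)=h$. Using (7), define

$$f_0=1,\qquad f_t=\tilde f_t\,\mathbf 1\{\tilde f_t\le D^{h-i(t)}\}.$$

Then $0\le f_t\le L$, and induction on $t$ gives

$$\mathbf P^\dagger(v_t=v)f_t(v,\theta)\le\mathbf P^\theta(v_t=v).\tag{11}$$

Since $\mathbf E^\dagger\langle\tilde f_t\rangle=\mathbf E^\dagger\langle f_{t-1}\rangle$, mass is lost only through truncation.

Suppose $i(t)=i$, and let $t_0$ be the last multiple of $L^{i+1}$ before $t$. Then $f_{t_0}\le D^{h-i-1}$. Lemma 2, with $R=L^{i+1}$ and $\Lambda=D^{h-i-1}$, bounds the loss at round $t$ by $pL^{i+12}$. At most $T/L^i$ rounds have $i(t)=i$, so

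$$1-\mathbf E^\dagger\langle f_T\rangle\le hTpL^{12}\le TpL^{13}.$$

Together with (11), this proves (3) with $f=f_T$. ∎

*Proof of Theorem 3.* Let $H$ attain the minimum defining $p^*$. Take $\Theta=H^\perp$ and $\mathcal A=\mathbb F_2^d/H$, with $H$ as the null label. The other cosets give distinct characters $(-1)^{a\cdot\theta}$ of $\Theta$, and these are orthonormal.

Let $v_t$ be the memory of the scheme after cycle $t$, and let $a_t$ be the coset of that cycle's feature. Given $v_{t-1}$, the scheme follows an admissible policy, so each non-null label has probability at most $p=p^*$.

For $\theta\in\Theta$, the factor (1) depends only on the coset and the report. The law of $v_t$ given $(v_{t-1},a_t,b_t)$ therefore does not depend on $\theta$. When the label is null, neither does the law of the report. In that case we absorb the report into the random memory update and let $b_t$ be an unused fair sign. The scheme is now a process of the kind in the Proposition.

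Take $n=\lceil\max\{d,\log_2(1/p^*)\}\rceil=O(d)$ and fix $h$. The hypotheses of the Proposition hold for large $d$. We bound the success probability averaged over $\Theta$, in two cases.

- If $|\Theta|\ge2L$, let $F$ indicate that the estimate equals $\theta$. By (3), the average is at most $1/2+TpL^{13}$.
- If $2\le|\Theta|<2L$, a non-null label occurs with probability at most $2LTp$. Until one occurs, the process does not depend on $\theta$. The average is at most $1/2+2LTp$.

In both cases, success probability $2/3$ requires $T\ge1/(6p^*L^{13})$. Since $\log_2L=O(d/h)$ and $h$ is arbitrary, the lower bound follows. Theorem 2(a) gives the matching upper bound. ∎

*Proof of Theorem 4.* Suppose $\theta\ne0$ is known. At the last position $i$ with $\theta_i=1$, exactly one input leads to a final sign of $-1$. That input has probability at least $\eta$, and a controller that tracks $w_k$ gives it probability exactly $\eta$.

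For the second claim, apply the preceding reduction with $H=\{0\}$, $n=d$ and $p=(1-\eta)^d$. Let $w$ and $a$ be the initial sign and the feature of cycle $T+1$. Their law given $v_T$ does not depend on $\theta$, and it gives every feature, including $0$, probability at most $p$. Take

$$F(v,\theta)=\mathbf E[w(-1)^{a\cdot\theta}\mid v_T=v],$$

the conditional mean of the final sign. The Cauchy–Schwarz and Bessel inequalities give $|\langle fF\rangle|\le L\sqrt p$. By (3), the mean of the final sign, averaged over $\theta$, is at most

$$L\sqrt p+p^{1-\lambda}L^{13}.$$

This tends to zero when $h$ is large enough in terms of $\eta$ and $\lambda$. ∎

Feedback within a cycle is responsible for the transition at $q=1/2$. Suppose that the inputs of the cube plant are independent, with laws fixed at the start of each cycle. Then $|\mathbf E(-1)^{a\cdot\theta}|\le(1-2q/d)^\ell$ unless all coordinates of $\theta$ are equal. By Fourier inversion, every feature has probability at most $2^{2-d}$ for large $d$. The proof of Theorem 3 then shows that $2^{d-o(d)}$ cycles are needed for every fixed $q>0$.

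The zeros in the output matrix $B$ play no part in the lower bounds for the two examples. One may pad the output alphabet to $N$ symbols and mix each row of $B$ with the uniform law, using weight $2^{-d^2}$. This makes $B$ square and positive, hence primitive as assumed in [1]. It changes the law of the first $2^{O(d)}$ steps by $o(1)$ in total variation.

## 5 Conclusions and Future Work

For parity plants satisfying the hypotheses of Theorem 3, the exponent of bounded-memory estimation is given by the control value $p^*$. This does not contradict an asymptotic convergence theorem such as that of [1]. It does show that, for fixed $\eta>0$, no scheme with memory polynomial in the number of states can identify all plants in time polynomial in the number of states and the batch sample size. Theorem 4 gives the same limit for risk-sensitive controllers that bypass the model estimate.

The bounds count bits, and do not apply to registers that hold exact real numbers. For the two examples the memory threshold is determined up to a constant factor. For general parity plants, a factor $\log d$ separates Theorem 3 from Theorem 2(b). It remains open how the exponent varies when the memory is a fixed multiple of $d^2/\epsilon^2$, and whether a formula like (2) holds for plants without parity structure.
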